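# Convergence rates of vector-valued regression up to a rigid motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial regression estimates the $m$-th derivatives of a $\mathcal C^k$ function $f:\mathbb R^d\to\mathbb R^D$ at Stone's rate $n^{-\frac{k-m}{2k+d}}$, uniformly in $D$ when the total noise variance is bounded. In geometric applications, however, $f$ is often needed only up to a rigid motion of $\mathbb R^D$. We determine the minimax rate of this problem, up to constants, for every sample size, target dimension and noise covariance. For isotropic noise of unit total variance and a wide range of $D$, the rate is $(n^2D)^{-\frac{k-m}{4k+3d}}$, polynomially faster than Stone's. If the covariance is only known to have operator norm $O(D^{-1/2})$, then $f$ cannot be estimated uniformly in $D$. Up to a rigid motion it can, at the optimal rate $n^{-\frac{2(k-m)}{4k+3d}}$. We also find the sharp dependence of the uniform error on the failure probability, and the sharp rate for inner products of derivatives at a point.

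## 1 Introduction

In non-parametric regression one observes $y_i=f(x_i)+z_i$, $i=1,\dots,n$, and wishes to recover a smooth function $f$ of $d$ variables, or a derivative $\partial^\alpha f$ of order $m$. For scalar $f\in\mathcal C^k$, Stone [13, 14] showed that the optimal rate is $n^{-\frac{k-m}{2k+d}}$, with an additional logarithm in the uniform norm.

Motivated by manifold estimation, Aizenbud and Sober [1] studied local polynomial regression with values in $\mathbb R^D$, $D\gg d$. They report Stone's rate, with no dependence on $D$, under the hypothesis
$$\|\operatorname{cov}(Z\mid X)\|_{op}=O(D^{-1/2}).\tag{1}$$
Their Chebyshev step uses $\sqrt{v^TA^{-1}v}\ge\|v\|/\|A\|_{op}$, where the denominator should be $\|A\|_{op}^{1/2}$. The argument therefore gives uniformity in $D$ under the stronger bound $O(D^{-1})$, which their sphere and ball examples satisfy. Some such correction is necessary, because the error in estimating $f$ is governed by the trace of the covariance (Remark 4.3).

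The distances, angles and curvatures of a parametrized manifold do not depend on its position in $\mathbb R^D$. For the same reason, neural response maps are often compared modulo rotations [20]. This suggests a question that, to our knowledge, has not been asked: **how fast can $f$ be estimated if it is required only up to a rigid motion of the target?**

The main result of this work answers the question for every noise covariance $\Sigma$. For $\Sigma=I_D/D$ the optimal $L_2$ rate is
$$\begin{cases}n^{-\frac{k-m}{2k+d}}, & D\le n^{\frac d{2k+d}},\\[2pt] (n^2D)^{-\frac{k-m}{4k+3d}}, & n^{\frac d{2k+d}}\le D\le n^{1+\frac{4k}d},\\[2pt] n^{-\frac{k-m}d}, & D\ge n^{1+\frac{4k}d}.\end{cases}\tag{2}$$
Thus a large target dimension helps, and eventually gives the rate of noiseless interpolation. The answer also gives (1) an exact meaning. It is the weakest bound on the operator norm under which $f$ can be recovered up to a rigid motion uniformly in $D$.

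The closest earlier results concern finite point clouds. Peterfreund and Gavish [9] find the asymptotically optimal eigenvalue shrinkage for multidimensional scaling of a fixed-rank cloud in high-dimensional white noise, and Little, Xie and Sun [8] study cluster recovery in a related model. Pumir, Singer and Boumal [11] estimate a cloud from rotated noisy copies through its Gram matrix. Vishwanath and Arias-Castro [18] prove mean-square and uniform minimax rates for well-conditioned clouds of fixed dimension, with independent noise on the dissimilarities. Here there is no assumption on rank or conditioning. The exponent with denominator $4k+3d$ comes from configurations whose rank grows with $n$.

Removing the noise bias by taking inner products of independent replicates is an established device [4, 19]. It is also known that a single distance can be tested at a scale set by the Frobenius norm of $\Sigma$ [2, 3]. Our results describe the transition from that norm to the trace as more of the geometry must be recovered at once.

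## 2 Algorithm description

The sites lie in $[0,1]^d$ and have a density between $p_0>0$ and $p_1$. Let $\phi(u)=(u^\beta)_{|\beta|<k}\in\mathbb R^J$ be the vector of monomials, and put $\mu=\frac{p_0}6\lambda_{\min}\big(\int_{[0,1/2]^d}\phi\phi^T\big)>0$. Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Fix an integer $q\ge1$, and write $h=1/q$, $N=q^d$, $M=JN$.

Given a half and a centre $x_0\in[0,1]^d$, let $I_s$ index the sites of that half with $\|x_i-x_0\|_\infty\le sh/2$. Call $s\in\{1,\dots,q\}$ *good* if
$$|I_s|\le2p_1n(sh)^d\quad\text{and}\quad V_s:=\sum_{i\in I_s}(\phi\phi^T)\Big(\frac{x_i-x_0}{sh}\Big)\succeq\mu n(sh)^dI.$$
The *local fit* at $x_0$ is the $\mathbb R^D$-valued least-squares polynomial of degree at most $k-1$ on $I_s$, for the smallest good $s$. If no $s$ is good, the fit is zero and we set $s=q+1$. We record its $J\times D$ coefficient matrix in the basis $\phi((x-x_0)/h)$.

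For a symmetric matrix, $G=G_+-G_-$ denotes the decomposition into positive and negative parts.

**Algorithm 1 (regression up to a rigid motion).**

1. Divide $[0,1]^d$ into $N$ cells of side $h$. For each half, stack the local fits at the cell centres. This gives $A_1,A_2\in\mathbb R^{M\times D}$.
2. If $D<M$, set $\widehat\Theta=(A_1+A_2)/2$ and go to step 5.
3. Set $G=\frac12(A_1A_2^T+A_2A_1^T)$ and $\Gamma=G_-$.
4. Set $\widehat\Theta=[(G+\Gamma)^{1/2},\,0]\in\mathbb R^{M\times D}$.
5. Return the piecewise polynomial $\widehat f$ with coefficients $\widehat\Theta$.

Derivatives of $\widehat f$ are taken cell by cell. To control the error in all cells at once, we choose the correction $\Gamma$ differently.

**Algorithm 2 (uniform version).** Run Algorithm 1 with $\Gamma$ a solution of the semidefinite program
$$\text{minimize }\max_a\Gamma[a,a]\quad\text{subject to}\quad\Gamma\succeq0,\quad G+\Gamma\succeq0.$$

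The noise covariance enters only through the choice of $q$. We do not address choosing $q$ from the data.

## 3 Main Result

### 3.1 Sampling assumptions and notations

Let $\mathcal F$ be the class of $\mathcal C^k$ maps $f:[0,1]^d\to\mathbb R^D$ with $\|\partial^\beta f(x)\|\le1$ for all $x$ and $|\beta|\le k$. We observe $n\ge2$ independent copies of $(X,Y)$, where $Y=f(X)+Z$, $f\in\mathcal F$, and $X$ is as in Section 2.

Let $\Sigma$ be positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and put $\lambda_j=0$ for $j>D$. We use three noise models, each contained in the previous one:

- **(N1)** $\mathbb E(Z\mid X)=0$ and $\operatorname{cov}(Z\mid X)\preceq\Sigma$.
- **(N2)** $\mathbb E(e^{\langle v,Z\rangle}\mid X)\le e^{v^T\Sigma v/2}$ for all $v$.
- **(N3)** $Z\sim\mathcal N(0,\Sigma)$, independently of $X$.

Fix $\alpha$ with $|\alpha|=m<k$. The error of an estimate $g$ of $\partial^\alpha f$ up to a rigid motion is
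$$\rho_p(g,f)=\inf_{O\in O(D),\,b\in\mathbb R^D}\|g-\partial^\alpha(Of+b)\|_{L_p([0,1]^d)}.$$

The constants $c,C>0$ depend only on $d,k,p_0,p_1$ and may change from line to line. We write $A[a,:]$ for a row of $A$, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms.

The quantity that replaces the trace is, for real $N\ge1$,
$$K(N)=\max\Big\{\sum_ju_j\lambda_j:\ 0\le u_j\le1,\ \sum_ju_j^2\le N\Big\}.$$
It is continuous and non-decreasing, with $K(1)=\|\Sigma\|_F$ and $K(D)=\operatorname{tr}\Sigma$. For integer $N$, put $\Lambda_N=\sum_{j\le N}\lambda_j$ and $\omega_N^2=\sum_{j>N}\lambda_j^2$. Then
$$\max(\Lambda_N,\sqrt N\omega_N)\le K(N)\le\Lambda_N+\sqrt N\omega_N,\tag{3}$$
a form of Holmstedt's formula [5]. The upper bound is Cauchy–Schwarz, and $K(N)\ge\Lambda_N$ is clear. If $\omega_N>0$, either $u_j=\mathbb 1_{j>N}\sqrt N\lambda_j/\omega_N$ is feasible, or $\sqrt N\omega_N<N\lambda_{N+1}\le\Lambda_N$. This gives the remaining bound.

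### 3.2 The main theorems

Let $N_*$ be the largest real $N\ge1$ such that
$$N\le n\quad\text{and}\quad N^{1+2k/d}K(N)\le n.\tag{4}$$
If there is none, set $N_*=1$ and let the algorithm return $\widehat f=0$.

**Theorem 3.1.** *(a) Assume (N1), and run Algorithm 1 with $q=\lfloor N_*^{1/d}\rfloor$. There is a random $O\in O(D)$, the same for all $\alpha$, such that*
$$\mathbb E\|\partial^\alpha\widehat f-O\,\partial^\alpha f\|_{L_2}^2\le CN_*^{-2(k-m)/d}.$$
*(b) Under (N3), every estimator $g$ satisfies*
$$\sup_{f\in\mathcal F}\Pr\big(\rho_2(g,f)\ge cN_*^{-(k-m)/d}\big)\ge\tfrac13.$$

The next theorem treats the uniform error at a prescribed failure probability $\varepsilon\in(0,\frac1{10}]$. Let $N_\varepsilon$ be the largest $N\ge1$ such that, with $t=\ln(N/\varepsilon)$,
$$Nt\le n\quad\text{and}\quad N^{1+2k/d}\big(K(N)+\sqrt t\,\|\Sigma\|_F+t\lambda_1\big)\le n.\tag{5}$$
The same convention applies if there is none.

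**Theorem 3.2.** *(a) Assume (N2), and run Algorithm 2 with $q=\lfloor N_\varepsilon^{1/d}\rfloor$. With probability at least $1-\varepsilon$ there is $O\in O(D)$, the same for all $\alpha$, such that*
$$\|\partial^\alpha\widehat f-O\,\partial^\alpha f\|_{L_\infty}\le CN_\varepsilon^{-(k-m)/d}.$$
*(b) Under (N3), every estimator $g$ satisfies*
$$\sup_{f\in\mathcal F}\Pr\big(\rho_\infty(g,f)\ge cN_\varepsilon^{-(k-m)/d}\big)>\varepsilon.$$

A single invariant, such as an entry of the first fundamental form, can be easier still. At bounded total variance, its rate depends only on $\lambda_1$.

**Theorem 3.3.** *Let $\operatorname{tr}\Sigma\le1$, $x_0\in[0,1]^d$ and $|\alpha'|\le m$. Put*
$$T(f)=\langle\partial^\alpha f(x_0),\partial^{\alpha'}f(x_0)\rangle,\qquad h_0=\max\{(\lambda_1/n)^{\frac1{2k+d}},\,n^{-\frac1d}\}.$$
*There is an estimator with $\mathbb E|\widehat T-T(f)|\le Ch_0^{k-m}$ under (N1). Under (N3), every estimator has $\sup_{f\in\mathcal F}\mathbb E|\widehat T-T(f)|\ge ch_0^{k-m}$.*

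To pass from Gram matrices to rotations without a spectral gap, we use the following lemma. It is a row-wise relative of the Powers–Størmer inequality [10]. Statements of a similar kind appear in [7].

**Lemma 3.4.** *Let $A,B\in\mathbb R^{M\times D}$ and $H,H'\succeq0$ satisfy $AA^T+H=BB^T+H'$. Then there is $O\in O(D)$ such that*
$$\|(A-BO)[a,:]\|^2\le4(H+H')[a,a]\quad\text{for every }a.$$

## 4 Proofs

### 4.1 Proof of Theorem 3.1(a)

If (4) has no solution, the claim follows from $\|\partial^\alpha f\|\le1$. Otherwise $N=q^d\ge2^{-d}N_*$ satisfies (4).

Let $\Theta\in\mathbb R^{M\times D}$ have the rows $h^{|\beta|}\partial^\beta f(x_0)^T/\beta!$, where $x_0$ runs over the cell centres and $|\beta|<k$. By Taylor's theorem, for every $O\in O(D)$ and every $x$ in a cell $Q$,
$$\|\partial^\alpha\widehat f(x)-O^T\partial^\alpha f(x)\|\le Ch^{-m}\big(\|(\widehat\Theta-\Theta O)_Q\|_F+h^k\big),\tag{6}$$
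where the subscript selects the $J$ rows belonging to $Q$.

By Lemma 4.1 below,
$$A_\ell=\Theta+B_\ell+\Xi_\ell,\qquad\Xi_\ell=W_\ell\mathscr Z_\ell\qquad(\ell=1,2).$$
Here the rows of $\mathscr Z_\ell$ are the noise vectors of half $\ell$, and $B_\ell,W_\ell$ depend only on $f$ and the sites. Write $\xi_{\ell,a}=\Xi_\ell[a,:]^T$.

**Splitting the target space.** Let $P$ be the orthogonal projection onto the span of the rows of $\Theta,B_1,B_2$ and the leading $\min(M,D)$ eigenvectors of $\Sigma$. Put $P^\perp=I-P$ and $\Sigma_\perp=P^\perp\Sigma P^\perp$. Given the sites, $P$ is deterministic and has rank at most $4M$. Hence
$$\operatorname{tr}(P\Sigma)\le\Lambda_{4M}\le4JK(N),\qquad\|\Sigma_\perp\|_F\le\omega_N,\qquad\|\Sigma_\perp\|_{op}\le\lambda_{N+1}.\tag{7}$$
Define
$$S=\tfrac12(A_1+A_2)P,\qquad\Delta=\tfrac12(A_1-A_2)P,\qquad F=\tfrac12(\Xi_1P^\perp\Xi_2^T+\Xi_2P^\perp\Xi_1^T).$$
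Since $A_\ell P^\perp=\Xi_\ell P^\perp$, we have $G=SS^T-\Delta\Delta^T+F$. Put
$$e_a=\sum_{\ell=1}^2\big(\|B_\ell[a,:]\|^2+\|P\xi_{\ell,a}\|^2\big)+\|F[a,:]\|.$$
The matrices $F_++F_-$ and $F$ have the same square, so their rows have the same norms. Consequently
$$\|(S-\Theta)[a,:]\|^2\le e_a,\qquad(\Delta\Delta^T+F_++F_-)[a,a]\le e_a.\tag{8}$$

**A deterministic bound.** Suppose $D\ge M$, and set $H=\Delta\Delta^T+F_-\succeq0$. Then $G+H=SS^T+F_+\succeq0$, and
$$\widehat\Theta\widehat\Theta^T+H=SS^T+(F_++\Gamma).$$
Lemma 3.4 and (8) give $O\in O(D)$ with
$$\|(\widehat\Theta-\Theta O)[a,:]\|^2\le10e_a+8\Gamma[a,a]\quad\text{for all }a.$$

In Algorithm 2, $H$ is feasible, so $\max_a\Gamma[a,a]\le\max_ae_a$. In Algorithm 1, let $\Pi$ project onto the negative eigenspace of $G$. Then
$$\operatorname{tr}\Gamma=-\operatorname{tr}(\Pi G)\le\operatorname{tr}(\Pi H)\le\operatorname{tr}H\le\sum_ae_a.$$
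Therefore
$$\begin{aligned}\|\widehat\Theta-\Theta O\|_F^2&\le18\sum_ae_a&&\text{(Algorithm 1)},\\ \max_a\|(\widehat\Theta-\Theta O)[a,:]\|^2&\le18\max_ae_a&&\text{(Algorithm 2)}.\end{aligned}\tag{9}$$
If $D<M$, then $P=I$ and $\widehat\Theta=S$, so (9) holds with $O=I$ by (8).

**The stochastic error.** Condition on the sites. By Lemma 4.1, each $\xi_{\ell,a}$ is centred with covariance at most $w\Sigma$, where $w=CN/n$. The two halves are independent. By (7) and (3),
$$\mathbb E\|P\xi_{\ell,a}\|^2\le CwK(N),\qquad\mathbb E(\xi_{1,a}^TP^\perp\xi_{2,b})^2\le w^2\|\Sigma_\perp\|_F^2\le\frac{w^2K(N)^2}N.$$
A row of $F$ has $JN$ entries, so $\mathbb E\|F[a,:]\|\le CwK(N)$. Averaging over the sites and using Lemma 4.1 for the bias, we obtain
$$\mathbb Ee_a\le C\big(h^{2k}+NK(N)/n\big)\le Ch^{2k},$$
where the last step is (4). Squaring and integrating (6), and applying (9), completes the proof. ∎

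**Lemma 4.1 (local fit).** *Let $nh^d\ge1$. The local fit at $x_0$ has coefficient matrix $\Theta_0+B+W\mathscr Z$, where $\Theta_0$ has the rows $h^{|\beta|}\partial^\beta f(x_0)^T/\beta!$, and $B,W$ depend only on $f$ and the sites. The columns of $W$ outside the selected window vanish. If $s$ is the selected scale, then*
$$\|W\|_{op}^2\le\frac C{nh^d},\qquad\|B\|_F\le C(sh)^k,\qquad\Pr(s>r)\le Ce^{-cnh^dr^d}\quad(r=1,2,\dots).$$
*In particular, $\mathbb E\|B\|_F^2\le Ch^{2k}$.*

*Proof.* Suppose $s$ is good. In the basis $\phi((x-x_0)/(sh))$, the least-squares map has squared operator norm $\|V_s^{-1}\|_{op}\le(\mu n(sh)^d)^{-1}$. It reproduces the Taylor polynomial, and the matrix of Taylor remainders has Frobenius norm at most $C|I_s|^{1/2}(sh)^k$. Changing to the basis at scale $h$ multiplies row $\beta$ by $s^{-|\beta|}\le1$. This gives the first two bounds. If no scale is good, they hold with $W=0$ and $B=-\Theta_0$.

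For $r\le q$, the part of the window of scale $r$ inside $[0,1]^d$ contains a cube of side $rh/2$ with a vertex at $x_0$. Each half has at least $n/3$ sites, so $\mathbb EV_r\succeq2\mu n(rh)^dI$. The summands of $V_r$ are independent, positive semidefinite, and of norm at most $J$. The matrix Chernoff inequality [15] gives
$$\Pr\big(\lambda_{\min}(V_r)\le\tfrac12\lambda_{\min}(\mathbb EV_r)\big)\le Je^{-\lambda_{\min}(\mathbb EV_r)/(8J)}.$$
Together with the scalar Chernoff bound for $|I_r|$, this shows that $r$ fails to be good with probability at most $Ce^{-cn(rh)^d}$. For $r>q$ the event $s>r$ is empty. ∎

### 4.2 Proof of Theorem 3.2(a)

We may assume that $N=q^d$ satisfies (5), and we keep the notation of Section 4.1. Since $nh^d\ge t=\ln(N/\varepsilon)>1$, Lemma 4.1 gives a constant $s_0$ such that all $2N$ selected scales are at most $s_0$, with probability at least $1-\varepsilon/2$.

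Condition on such sites. Every row of $B_\ell$ has norm at most $Ch^k$. Each site lies in a bounded number of windows, so $\|W_\ell\|_{op}^2\le w:=CN/n$.

Say that $\xi$ has *proxy* $V$ if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{v^TVv/2}$ for all $v$. By [6], with probability at least $1-e^{-u}$,
$$\|\xi\|^2\le\operatorname{tr}V+2\sqrt u\,\|V\|_F+2u\|V\|_{op}\le2\operatorname{tr}V+3u\|V\|_{op}.$$
Take $u=\ln(12M/\varepsilon)\le Ct$. For each $a$, put $\zeta=P^\perp\xi_{1,a}$ and apply this bound three times, using (7).

1. The vector $P\xi_{1,a}$ has proxy $wP\Sigma P$. Hence $\|P\xi_{1,a}\|^2\le Cw(K(N)+t\lambda_1)$.
2. The vector $\Sigma_\perp^{1/2}\zeta$ has proxy $w\Sigma_\perp^2$. Hence $\zeta^T\Sigma\zeta\le Cw(\omega_N^2+t\lambda_{N+1}^2)$.
3. Given $\zeta$, the vector $\Xi_2\zeta=W_2\mathscr Z_2\zeta$ has proxy $w(\zeta^T\Sigma\zeta)I_M$. Hence $\|\Xi_2\zeta\|^2\le Cw(N+t)\,\zeta^T\Sigma\zeta$.

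Do the same with the halves exchanged. All $6M$ bounds hold with probability at least $1-\varepsilon/2$, and then
$$\|F[a,:]\|\le Cw(\sqrt N+\sqrt t)(\omega_N+\sqrt t\lambda_{N+1})\le Cw\big(K(N)+\sqrt t\|\Sigma\|_F+t\lambda_1\big).$$
The last step uses (3) and $\sqrt{Nt}\,\lambda_{N+1}\le\Lambda_N+t\lambda_1$. By (5), $\max_ae_a\le Ch^{2k}$. The claim follows from (9) and (6). ∎

### 4.3 Proof of Theorem 3.1(b)

We may assume that $\Sigma$ is diagonal. Fix a non-zero smooth function $\psi$, compactly supported in $(-\frac12,\frac12)^d$, with $\int\psi=0$ and $|\partial^\beta\psi|\le1$ for $|\beta|\le k$. For a grid of $N=h^{-d}$ cells with centres $x^{(a)}$, put $\psi_a(x)=\psi((x-x^{(a)})/h)$. For $U\in\mathbb R^{N\times D}$ let
$$f_U=\sum_a\psi_a\,U[a,:]^T.$$
Then $f_U\in\mathcal F$ whenever all rows of $U$ have norm at most $h^k$.

The functions $\partial^\alpha\psi_a$ are orthogonal to one another and to the constants. Given an estimator $g$, let $\widehat U$ be the coefficient matrix of its projection onto their span. Bessel's inequality and Hölder's inequality give, respectively,
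$$\rho_2(g,f_U)^2\ge ch^{-2m}\delta^2/N,\qquad\text{where }\delta=\min_{O\in O(D)}\|\widehat U-UO\|_F,\tag{10}$$
$$\max_a\big|\,\|\widehat U[a,:]\|-\|U[a,:]\|\,\big|\le Ch^m\rho_\infty(g,f_U).\tag{11}$$

Put $n_a=\sum_i\psi_a(x_i)^2$, so that $\sum_an_a\le n$. Given the sites, sufficiency reduces the data to the independent variables
$$\eta[a,j]\sim\mathcal N\big(\sqrt{n_a/\lambda_j}\;U[a,j],\,1\big).\tag{12}$$

Let $N_0$ be the constant of Lemma 4.2 below. Take the smallest $N=q^d\ge\max(N_0,8N_*)$, so that $N\le CN_*$. The number $N/4$ violates (4). By monotonicity of $K$, the lemma applies and proves the claim. ∎

**Lemma 4.2.** *There is an absolute constant $N_0\ge4$ with the following property. Let $N=q^d\ge N_0$, and suppose that $N\ge4n$ or $h^{2k}\le NK(N)/n$. Then, under (N3), every estimator $g$ satisfies $\sup_{f\in\mathcal F}\Pr(\rho_2(g,f)\ge ch^{k-m})\ge\frac13$.*

*Proof.* Put $\tau=\gamma h^{2k}$. We choose an absolute constant $b\ge1$, and then a small absolute constant $\gamma\le\frac1{16}$. By (10), it suffices to find a prior on $U$, independent of the sites, under which $f_U\in\mathcal F$ and $\delta^2\ge cN\tau$ hold together with probability at least $\frac13$. We argue conditionally on the sites.

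**Case 1: $N<4n$ and $\sqrt N\omega_N>b\Lambda_N$.** We hide a large matrix in the Gram matrix of $U$.

*A packing.* Consider the symmetric $N\times N$ matrices with zero diagonal and off-diagonal entries $\pm c_1/\sqrt N$. A random symmetric sign matrix has expected operator norm $O(\sqrt N)$ [17, §4.4]. So for a small absolute $c_1\le1$, at least half of these matrices have operator norm at most $\frac12$.

Put $\nu=\binom N2$. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most a fraction $e^{-\nu/8}$ of all sign patterns. A maximal $\nu/4$-separated family $\mathcal W$ among the matrices of norm at most $\frac12$ therefore has at least $e^{\nu/8}/2$ elements. For $N_0$ large and distinct $\Omega,\Omega'\in\mathcal W$, we get
$$\ln|\mathcal W|\ge c_2N^2,\qquad\|\Omega-\Omega'\|_*\ge\frac{\|\Omega-\Omega'\|_F^2}{\|\Omega-\Omega'\|_{op}}\ge c_3N,\tag{13}$$
with absolute constants $c_2,c_3\in(0,1]$.

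*The prior.* Draw $\Omega$ uniformly from $\mathcal W$. Given $\Omega$, let the columns of $U$ be independent, with
$$U[:,j]\sim\mathcal N(0,\tau_j(I+\Omega)),\qquad\tau_j=\mathbb 1_{j>N}\,\tau\lambda_j^2/\omega_N^2.$$
Then $\sum_j\tau_j=\tau$. Since $\lambda_{N+1}\le\Lambda_N/N$, the case assumption gives
$$\sum_j\tau_j^2\le\tau^2\lambda_{N+1}^2/\omega_N^2\le\tau^2/(b^2N).$$
Each entry of $E=UU^T-\tau(I+\Omega)$ is thus centred, with variance at most $2\tau^2/(b^2N)$. Hence
$$\Pr\big(\max_a|E[a,a]|>\tau\big)\le2/b^2,\qquad\mathbb E\|E\|_*\le\sqrt N\,\mathbb E\|E\|_F\le\sqrt2N\tau/b.$$
Fix $b$ so large that, with probability at least $\frac56$,
$$\max_a\|U[a,:]\|^2\le2\tau\quad\text{and}\quad\|E\|_*\le c_3N\tau/5.\tag{14}$$

On this event $f_U\in\mathcal F$. If in addition $\delta\le\frac{c_3}{20}\sqrt{N\tau}$, then
$$\|\widehat U\widehat U^T-UU^T\|_*\le\delta(2\|U\|_F+\delta)\le c_3N\tau/5.$$
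By (13), $\Omega$ is then the unique element of $\mathcal W$ nearest to $\widehat U\widehat U^T/\tau-I$ in nuclear norm.

*The information bound.* Put $r_j=\tau_j/\lambda_j$, and divide $\eta[a,j]$ by $\sqrt{1+r_jn_a}$. Given $\Omega$, the resulting columns are independent with laws $\mathcal N(0,I+\Omega_j)$, where
$$\Omega_j=\Phi_j\Omega\Phi_j,\qquad\Phi_j=\operatorname{diag}\Big(\sqrt{\tfrac{r_jn_a}{1+r_jn_a}}\Big)_{a\le N}.$$
We have $\|\Omega_j\|_{op}\le\frac12$ and $\|\Omega_j\|_F^2\le r_j^2n^2/N$. Also $x-\ln(1+x)\le x^2$ for $|x|\le\frac12$. The Kullback–Leibler divergence from the standard normal law is therefore
$$\frac12\sum_j\big(\operatorname{tr}\Omega_j-\ln\det(I+\Omega_j)\big)\le\frac{n^2}{2N}\sum_jr_j^2=\frac{n^2\tau^2}{2N\omega_N^2}\le2\gamma^2N^2.$$
The last step uses $n\tau\le\gamma NK(N)\le2\gamma N^{3/2}\omega_N$.

By Fano's inequality, any rule recovers $\Omega$ with probability at most $(2\gamma^2N^2+\ln2)/(c_2N^2)$. This is at most $\frac12$ for $\gamma$ small and $N_0$ large. Hence (14) and $\delta>\frac{c_3}{20}\sqrt{N\tau}$ hold together with probability at least $\frac56-\frac12=\frac13$.

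**Case 2: $N\ge4n$ or $\sqrt N\omega_N\le b\Lambda_N$.** We hide the column space of $U$.

Let $R=\lfloor N/4\rfloor\ge N/8$. For $j\le\min(R,D)$ take $U[a,j]=\pm\sqrt{\tau\lambda_j/\Lambda_R}$ with independent fair signs, and set the other entries to zero. Every row has squared norm $\tau$, so $f_U\in\mathcal F$. Moreover $\operatorname{rank}U\le R$.

Put $v_a=n_a\tau/\Lambda_R$. By (12), the entries of $U$ are independent given the data, with means $\bar U[a,j]=|U[a,j]|\tanh(\sqrt{v_a}\,\eta[a,j])$. For a standard normal variable $z$,
$$\mathbb E\|\bar U\|_F^2=\mathbb E\langle\bar U,U\rangle=\tau\sum_a\mathbb E\tanh(v_a+\sqrt{v_a}\,z)\le\tau\sum_a\min(1,v_a),$$
because $\tanh$ is odd, bounded by $1$, and $1$-Lipschitz.

The last sum is at most $N/4$. Indeed, if $N\ge4n$, at most $n$ of its terms are non-zero. Otherwise $\sum_av_a\le\gamma NK(N)/\Lambda_R\le8(1+b)\gamma N$, and we take $\gamma$ small.

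Let $\widehat U_R$ be a best approximation of $\widehat U$ of rank at most $R$. Let $\Pi$ project onto the orthogonal complement of its column space, so that $\operatorname{tr}\Pi\ge3N/4$. Since $UO$ has rank at most $R$, we have $\|\widehat U-\widehat U_R\|_F\le\delta$. For the minimizing $O$ in (10),
$$\|\Pi U\|_F=\|\Pi(UO-\widehat U_R)\|_F\le2\delta.$$
On the other hand, $\Pi$ is a function of the data, and
$$\mathbb E(UU^T\mid\text{data})=\bar U\bar U^T+\operatorname{diag}\big(\tau-\|\bar U[a,:]\|^2\big).$$
Hence $\mathbb E\|\Pi U\|_F^2\ge\frac34N\tau-\mathbb E\|\bar U\|_F^2\ge N\tau/2$. Since always $\|\Pi U\|_F^2\le N\tau$, we get $\|\Pi U\|_F^2\ge N\tau/4$ with probability at least $\frac13$. On that event $\delta^2\ge N\tau/16$. ∎

**Remark 4.3.** Use the prior of Case 2 with $R=D$. Whenever $h^{2k}\le N\operatorname{tr}\Sigma/n$, the same computation gives $\mathbb E\|\widehat U-U\|_F^2\ge N\tau-\mathbb E\|\bar U\|_F^2\ge\frac34N\tau$. So if no rigid motion is allowed, the minimax root mean square $L_2$ error for $\partial^\alpha f$ is at least $c\min\{1,(\operatorname{tr}\Sigma/n)^{\frac{k-m}{2k+d}}\}$.

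### 4.4 Proof of Theorem 3.2(b)

Take the smallest $N=q^d\ge\max(N_0,8N_\varepsilon)$, and put $t=\ln(N/\varepsilon)$. The number $N/4$ violates (5). Hence either $Nt\ge4n$, or
$$h^{2k}\le N\kappa/n\quad\text{for some }\kappa\in\{K(N),\ \sqrt t\|\Sigma\|_F,\ t\lambda_1\}.$$
If $\kappa=K(N)$, apply Lemma 4.2 and $\rho_\infty\ge\rho_2$.

In the other cases, put $\tau=h^{2k}/16$ and consider matrices $U$ whose rows have norm $0$ or $\sqrt\tau$. By (11), an estimate with $\rho_\infty<ch^{k-m}$ identifies the non-zero rows. It suffices to show that no rule does so with probability at least $1-\varepsilon$ for all such $U$.

**Suppose $Nt\ge4n$.** Let the rows independently equal zero or a fixed vector of norm $\sqrt\tau$, each with probability $\frac12$. Let $V$ be the number of cells containing no site. By convexity,
$$\mathbb EV\ge N(1-1/N)^n\ge Ne^{-2n/N}\ge\sqrt{N\varepsilon}\ge2\sqrt\varepsilon.$$
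The events that two given cells are empty are negatively correlated, so $\mathbb EV^2\le(\mathbb EV)^2+\mathbb EV$. Thus
$$\Pr(V>0)\ge\frac{\mathbb EV}{1+\mathbb EV}\ge\sqrt\varepsilon>2\varepsilon.$$
Given an empty cell, any rule errs with probability at least $\frac12$.

**Suppose $\kappa=\sqrt t\|\Sigma\|_F$ or $\kappa=t\lambda_1$.** We use the random-sign mixture familiar from signal detection [2]. In the first case put $\tau_j=\tau\lambda_j^2/\|\Sigma\|_F^2$, and in the second put $\tau_j=\tau\mathbb 1_{j=1}$. Test $U=0$ against the alternative in which one uniformly chosen row has independent entries $\pm\sqrt{\tau_j}$ and the other rows vanish.

Given the sites, let $L_a$ be the likelihood ratio when row $a$ is chosen. Under $U=0$ the $L_a$ are independent with mean one, and
$$\mathbb E_0L_a^2=\prod_j\cosh(n_a\tau_j/\lambda_j).$$
Call $a$ *light* if $n_a\le4n/N$. At least $3N/4$ cells are light, and they satisfy $n_a\tau\le\kappa/4$. Use $\cosh x\le e^{x^2/2}$ in the first case and $\cosh x\le e^{|x|}$ in the second. In both, $\mathbb E_0L_a^2\le e^{t/4}$ for light $a$. So $\bar L=N^{-1}\sum_{a\text{ light}}L_a$ satisfies
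$$\mathbb E_0\bar L^2\le1+e^{t/4}/N\le1+\varepsilon^{-1/4}.$$

Now average over the sites. By Cauchy–Schwarz, a test that rejects with probability at most $\varepsilon$ under $U=0$ rejects under the alternative with probability at most
$$\tfrac14+\sqrt{\varepsilon+\varepsilon^{3/4}}<0.8<1-\varepsilon.\qquad∎$$

### 4.5 Proof of Theorem 3.3

We combine fits at several bandwidths and discard products in which both bandwidths are small. Truncations of this kind are used for higher-order estimators of functionals [12].

Let $L=\lfloor\log_2(1/h_0)\rfloor$, so that $2^{Ld}\le n$. For $0\le l\le L$, let $a_l$ be the derivative $\partial^\alpha$ at $x_0$ of the local fit from the first half with $h=2^{-l}$. Put $a_{-1}=0$, $a_{L+1}=\partial^\alpha f(x_0)$ and $g_l=a_l-a_{l-1}$. Write $g_l=\bar g_l+\xi_l$, where $\bar g_l$ is the mean given the sites. By Lemma 4.1, for $0\le l\le L+1$,
$$\mathbb E\|\bar g_l\|^2\le C2^{-2l(k-m)},\qquad\operatorname{cov}(\xi_l\mid\text{sites})\preceq Cv_l\Sigma,\qquad v_l:=2^{l(d+2m)}/n.$$
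Define $g'_l,\bar g'_l,\xi'_l$ in the same way from the second half and $\alpha'$. They obey the same bounds, and $T(f)=\sum_{l,l'\le L+1}\langle\bar g_l,\bar g'_{l'}\rangle$.

Choose $\theta\in(0,1)$ with $\frac{1-\theta}{1+\theta}=\frac d{2(d+2m)}$, and set
$$\mathcal I=\{(l,l'):\ l,l'\ge0,\ \max(l,l')+\theta\min(l,l')\le L\},\qquad\widehat T=\sum_{(l,l')\in\mathcal I}\langle g_l,g'_{l'}\rangle.$$
The error has three parts, which we bound in expected absolute value.

1. The omitted terms $\langle\bar g_l,\bar g'_{l'}\rangle$ contribute at most
$$C\sum_{l'\ge0}\ \sum_{l>L-\theta l'}2^{-(l+l')(k-m)}\le C2^{-L(k-m)}.$$
2. The terms with one noise factor contribute at most $C\sum_{l\le L}\sqrt{\lambda_1v_l}\le C\sqrt{\lambda_1v_L}$.
3. On $\mathcal I$ we have $l+l'\le2L/(1+\theta)$, and so $v_lv_{l'}\le v_L2^{Ld/2}/n\le v_Ln^{-1/2}$. Since $\|\Sigma\|_F^2\le\lambda_1$, the terms $\langle\xi_l,\xi'_{l'}\rangle$ contribute at most $C(L+1)^2n^{-1/4}\sqrt{\lambda_1v_L}\le C\sqrt{\lambda_1v_L}$.

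As $2^{-L}\le2h_0$ and $\lambda_1v_L\le h_0^{2(k-m)}$, the upper bound follows.

For the lower bound, let $e$ be a leading unit eigenvector of $\Sigma$. Let $\chi$ be smooth, equal to $u^\alpha$ near zero, with compact support of volume at most $1/(2p_1)$. For small $c$, both
$$f_0(x)=c(x-x_0)^{\alpha'}e\quad\text{and}\quad f_1(x)=f_0(x)+ch_0^k\,\chi((x-x_0)/h_0)\,e$$
belong to $\mathcal F$, and $|T(f_1)-T(f_0)|\ge c^2h_0^{k-m}$.

If $h_0=(\lambda_1/n)^{1/(2k+d)}$, the Kullback–Leibler divergence between the two laws of the sample is at most $Cnh_0^{2k+d}/\lambda_1=C$. If $h_0=n^{-1/d}$, then with probability at least $\frac12$ no site lies in the support of $f_1-f_0$. In both cases the total variation distance is at most $1-c$, and Le Cam's two-point method [16, Ch. 2] gives the claim. ∎

### 4.6 Proof of Lemma 3.4

The matrices $[A,H^{1/2}]$ and $[B,H'^{1/2}]$ have the same Gram matrix. Hence $[A,H^{1/2}]=[B,H'^{1/2}]R$ for some $R\in O(D+M)$. Let $R_0=U\operatorname{diag}(\sigma_j)V^T$ be a singular value decomposition of the upper left $D\times D$ block of $R$, so that $0\le\sigma_j\le1$. Set $O=UV^T$.

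Let $x,y,z,z'$ be the $a$-th rows of $A,B,H^{1/2},H'^{1/2}$. Then $(x,0)-(y,0)R=(0,z')R-(0,z)$, which gives
$$\|x\|^2+\|y\|^2-2yR_0x^T\le2(H+H')[a,a].$$
With $\tilde x=xV$ and $\tilde y=yU$, the left side equals
$$\sum_j\big[\sigma_j(\tilde x_j-\tilde y_j)^2+(1-\sigma_j)(\tilde x_j^2+\tilde y_j^2)\big]\ge\tfrac12\|\tilde x-\tilde y\|^2=\tfrac12\|x-yO\|^2.\qquad∎$$

## 5 Examples

For $\Sigma=\lambda I_D$ we have $K(N)=\lambda\min(D,\sqrt{ND})$. The rate in Theorem 3.1 is then $\min(1,h_*)^{k-m}$, where
$$h_*=\max\Big\{n^{-\frac1d},\ \min\Big[\Big(\frac{\lambda D}n\Big)^{\frac1{2k+d}},\Big(\frac{\lambda^2D}{n^2}\Big)^{\frac1{4k+3d}}\Big]\Big\}.$$

**Unit total variance.** Taking $\lambda=1/D$ gives (2). By Remark 4.3, $\partial^\alpha f$ itself cannot be estimated faster than Stone's rate for any $D$. By Theorem 3.3, a single inner product of derivatives has the rate $\max\{(nD)^{-\frac{k-m}{2k+d}},n^{-\frac{k-m}d}\}$.

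**Hypothesis (1).** Take $\lambda=D^{-1/2}$. For $D\ge n^2$, the minimax error for $f$ itself is bounded below by a constant. Up to a rigid motion, the error is at most $Cn^{-\frac{2(k-m)}{4k+3d}}$ for every $D$, and this is sharp once $D\ge n^{\frac{2d}{4k+3d}}$. If instead $\lambda\sqrt D$ is unbounded in $D$, then for every $n$ some $D$ has $N_*=1$. No estimator is then consistent uniformly in $D$.

**The uniform norm.** Let $\Sigma=\lambda I_D$, and suppose $\ln(N_*/\varepsilon)\le\min(N_*,D,n/N_*)$. At $N=N_*$, each additional term in (5) is at most $K(N_*)$, so $N_\varepsilon\ge N_*/3$. In this range neither the uniform norm nor the confidence level costs a logarithm.

**Power-law noise.** Let $\lambda_j=j^{-a}$ with $\frac12<a<1$, and let $D\ge n$. By (3), $K(N)\asymp N^{1-a}$ for $N\le n$, with constants depending on $a$. The optimal rate is $n^{-\frac{k-m}{2k+(2-a)d}}$, although $\operatorname{tr}\Sigma$ is unbounded in $D$. Every exponent strictly between $\frac{2(k-m)}{4k+3d}$ and Stone's occurs in this way.
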